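\documentclass{amsart}
\usepackage[utf8]{inputenc}

\newcommand{\lm}{\lambda}
\newcommand{\HK}{\mathcal H_K}
\newcommand{\N}{\mathcal N}
\newcommand{\E}{\mathbf E}
\newcommand{\HS}{\mathrm{HS}}
\newcommand{\trace}{\operatorname{trace}}

\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{ass}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\title[Nystr\"om subsampling: an elementary proof]{An elementary proof
of the error bound for regularized Nystr\"om subsampling under low
smoothness}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Lu, Math\'e and Pereverzyev Jr.\ bounded the error of kernel ridge
regression with plain Nystr\"om subsampling under general source
conditions of low smoothness. We give a short proof of their theorem
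which quotes no concentration or perturbation inequality. Its main
step is a lower bound for the empirical covariance operator, obtained
by writing a power of an empirical mean as an average of products of
contractions. Operator concavity of the index function is not needed.
Two of the three estimates in the theorem tacitly use that the
regression function is bounded, and we show that they become false if
this hypothesis is omitted.
\end{abstract}

\maketitle

\section{Introduction}

In least squares learning one observes a sample
$z=\{(x_i,y_i)\}_{i=1}^n$, drawn independently from an unknown
distribution $\rho$ on $X\times\mathbb R$, where $X\subset\mathbb R^d$.
The aim is to recover the regression function $f_\rho(x)=\E[y\mid x]$.
Errors are measured in the norm $\|\cdot\|_\rho$ of $L_2(X,\rho_X)$,
with $\rho_X$ the distribution of the inputs.

Kernel ridge regression (KRR) minimizes a penalized empirical risk over
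a reproducing kernel Hilbert space $\HK$. This is expensive for large
$n$, and Nystr\"om subsampling \cite{SS,WS} lowers the cost by keeping
only $m\le n$ of the kernel sections. Rudi, Camoriano and Rosasco
\cite{RCR} analyzed the method for $f_\rho\in\HK$. Lu, Math\'e and
Pereverzyev Jr.\ \cite[Thm.~1]{LMP} treated the misspecified case, in
which $f_\rho$ need not belong to $\HK$, under general source
conditions. Their theorem is the subject of this note.

The proof in \cite{LMP} imports four probabilistic bounds, an estimate
for the projected resolvent, and a perturbation inequality for operator
monotone functions. Among other analyses, the closest to ours is that
of Lin and Cevher \cite{LC}. They compare the estimator with its
population counterpart, as we shall do, and for H\"older source
conditions they obtain rates which can be faster than those in
\cite{LMP}. Wang and Wang \cite{WW} extend that line of work to general
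source conditions under an embedding assumption. Myleiko, Solodky and
Semenov \cite{MSS} carry \cite{LMP} over to covariate shift, and they
estimate the bias through the Cordes inequality.

All of these analyses rest on concentration of the empirical covariance
in the operator norm. Such concentration is usually derived from Lieb's
concavity theorem or the Golden--Thompson inequality, see
\cite{Tropp15}, or else from symmetrization and trace inequalities
\cite{Tropp16}. Mourtada and Rosasco \cite{MR} showed how to do without
it, but their result is a bound in expectation for well-specified ridge
regression without subsampling.

Section~\ref{sec:krr} fixes the notation and the assumptions. In
Section~\ref{sec:results} we state the theorem and discuss the
boundedness of $f_\rho$. All proofs are in Section~\ref{sec:proofs}.

Two simplifications are made. The main one concerns the covariance.
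Only a lower bound is needed, and we prove it in a few lines from
Jensen's and Markov's inequalities, with no trace inequality and no
symmetrization (Lemma~\ref{lem:lower}). The bound itself is known up to
constants, but we have not seen this proof of it. Secondly, the nested
decomposition of the approximation error in \cite{LMP} is replaced by
the single identity \eqref{eq:identity}. The source condition then
enters through one scalar inequality, so that operator concavity plays
no role.

\section{KRR with Nystr\"om subsampling}\label{sec:krr}

Let $K_x=K(\cdot,x)$, and let $\langle\cdot,\cdot\rangle$ and
$\|\cdot\|_K$ be the inner product and the norm of $\HK$. As in
\cite{LMP}, $J_K\colon\HK\to L_2(X,\rho_X)$ is the inclusion,
$S_xf=(f(x_i))_{i=1}^n$ is the sampling operator, and
$\mathbb Y=(y_i)_{i=1}^n$. The inner product of $\mathbb R^n$ carries
the factor $1/n$, so that $S_x^*\mathbb Y=\frac1n\sum_iy_iK_{x_i}$.
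We write $u\otimes w$ for the operator $v\mapsto\langle w,v\rangle u$,
whose Hilbert--Schmidt norm is $\|u\|\,\|w\|$, and we put
\[
T=J_K^*J_K=\E[K_x\otimes K_x],\qquad
\hat T=S_x^*S_x=\frac1n\sum_{i=1}^nK_{x_i}\otimes K_{x_i},
\]
as well as $L=J_KJ_K^*$ and $T_\lm=T+\lm I$ for $\lm>0$.

\subsection{Plain Nystr\"om subsampling}

Choose $m$ of the indices $1,\dots,n$ uniformly without replacement,
independently of the data, and let $z^\nu$ be the corresponding
subsample. Its inputs are again independent with distribution $\rho_X$.
Let $P$ be the orthogonal projection in $\HK$ onto the span of the
kernel sections at these inputs. The Nystr\"om estimator minimizes
\[
\frac1n\sum_{i=1}^n(f(x_i)-y_i)^2+\lm\|f\|_K^2
\]
over the range of $P$. It equals
\[
f^\lm_{z,z^\nu}=GS_x^*\mathbb Y,\qquad\text{where}\quad
G=(\lm I+P\hat TP)^{-1}P.
\]
In the notation of \cite{LMP} we have $n=|z|$, $m=|z^\nu|$ and
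$G=(\lm I+B_\nu^*B_\nu)^{-1}P_{z^\nu}$.

\subsection{Assumptions}

\begin{ass}[kernel properties]\label{ass:kernel}
The kernel $K$ is continuous, symmetric and positive definite, and
$\kappa=\sup_xK(x,x)$ is finite.
\end{ass}

In particular $\HK$ is separable. With $u_x=T_\lm^{-1/2}K_x$, the
effective dimension and its uniform version are
\[
\N(\lm)=\E\|u_x\|_K^2=\trace(TT_\lm^{-1}),\qquad
\N_\infty(\lm)=\sup_{x\in X}\|u_x\|_K^2 .
\]
If $\lm\le\|T\|$, then the largest eigenvalue of $TT_\lm^{-1}$ is at
least $1/2$, and hence
\begin{equation}\label{eq:N}
1/2\le\N(\lm)\le\N_\infty(\lm)\le\kappa/\lm .
\end{equation}

\begin{ass}[noise moments]\label{ass:noise}
There are $M,\sigma>0$ such that $\varepsilon=y-f_\rho(x)$ satisfies
$\E[|\varepsilon|^p\mid x]\le\frac12p!\,M^{p-2}\sigma^2$ almost surely,
for all integers $p\ge2$.
\end{ass}

\begin{ass}[source condition]\label{ass:source}
We have $f_\rho=\varphi(L)v$ with $\|v\|_\rho\le1$. Here $\varphi$ is
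an index function on $[0,\|T\|]$, that is, continuous and strictly
increasing with $\varphi(0)=0$, and $\sqrt t/\varphi(t)$ is
nondecreasing.
\end{ass}

These are Assumptions 1--3 of \cite{LMP}, except that $\varphi$ is not
required to be operator concave.

\section{Main results}\label{sec:results}

\subsection{Error bound in the misspecified case}

For $0<\delta\le1/2$ we impose the conditions of \cite{LMP} on the
subsample size and the regularization parameter, namely
\begin{gather}
m\ge c_0\,\N_\infty(\lm)\log\frac1\lm\,\log\frac1\delta,
\label{eq:m}\\
\frac{c_0}{n}\log\frac n\delta\le\lm\le\|T\|.\label{eq:lm}
\end{gather}
The letter $c$ stands for positive constants which may change from line
to line and do not depend on $n$, $m$, $\lm$ or $\delta$. The theorem
bounds the approximation error, the sample error and the total error.

\begin{theorem}[{cf.\ \cite[Thm.~1]{LMP}}]\label{th:main}
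Let Assumptions \ref{ass:kernel}--\ref{ass:source} hold, and let
\eqref{eq:m} and \eqref{eq:lm} be satisfied with a sufficiently large
$c_0$, depending only on $\kappa$. Then, with probability at least
$1-\delta$, we have
\begin{align}
\|f_\rho-J_KGJ_K^*f_\rho\|_\rho
&\le c\,\varphi(\lm)\log\frac1\delta
 \left(1+\sqrt{\frac{\N(\lm)}{\lm n}}\right),\label{eq:approx}\\
\intertext{and, if $f_\rho$ is essentially bounded, also}
\|J_KG(J_K^*f_\rho-S_x^*\mathbb Y)\|_\rho
&\le c\,\sqrt\lm\,\log\frac1\delta
 \left(1+\sqrt{\frac{\N(\lm)}{\lm n}}\right),\label{eq:sample}\\
\|J_Kf^\lm_{z,z^\nu}-f_\rho\|_\rho
&\le c\,\varphi(\lm)\log\frac1\delta
 \left(1+\sqrt{\frac{\N(\lm)}{\lm n}}\right).\label{eq:total}
\end{align}
\end{theorem}

The constant in \eqref{eq:approx} depends only on $\kappa$. That in
\eqref{eq:sample} depends also on $M$, $\sigma$ and
$\|f_\rho\|_\infty$, and that in \eqref{eq:total} in addition on
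$\sqrt{\|T\|}/\varphi(\|T\|)$.

\subsection{Unbounded regression functions}

Our statement spells out two points which are left implicit in
\cite{LMP}. First, $\delta$ has to stay away from $1$, because the
right-hand sides vanish as $\delta\to1$ while the bias does not. Any
fixed upper limit below $1$ can replace $1/2$ after a change of the
constants.

Secondly, the bound for $T_\lm^{-1/2}(J_K^*f_\rho-S_x^*\mathbb Y)$
quoted in \cite[\S4.2]{LMP} is a Bernstein inequality which calls for
conditional moments of $y$, and not only of $\varepsilon$. Under
Assumption~\ref{ass:noise}, the usual condition on these moments, as in
\cite[Assumption~1]{LC}, is equivalent to the boundedness of $f_\rho$.
The next result shows that this hypothesis cannot simply be dropped,
and what remains true without it. It is not used in the proof of
Theorem~\ref{th:main}.

\begin{proposition}\label{prop:unbounded}
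\textup{(a)} If $f_\rho$ is not assumed to be bounded in
Theorem~\ref{th:main}, then \eqref{eq:total} still holds with
$\delta^{-1/2}$ in place of $\log(1/\delta)$.

\textup{(b)} There are $K$ and $\rho$ which satisfy Assumptions
\ref{ass:kernel}--\ref{ass:source} with the operator concave function
$\varphi(t)=t^{1/4}$, and for which \eqref{eq:sample} and
\eqref{eq:total} fail for every choice of $c_0$ and $c$.
\end{proposition}

\section{Proofs}\label{sec:proofs}

From now on we write $\N=\N(\lm)$ and $\N_\infty=\N_\infty(\lm)$.

\subsection{Facts from regularization theory}

We work with the norm
\[
\|h\|_\lm^2=\|J_Kh\|_\rho^2+\lm\|h\|_K^2=\|T_\lm^{1/2}h\|_K^2,
\qquad h\in\HK,
\]
and, as in \cite{SZ,LC}, with the Tikhonov approximation
$f_\lm=T_\lm^{-1}J_K^*f_\rho=J_K^*(L+\lm I)^{-1}f_\rho$. By
Assumption~\ref{ass:source} we have
$\varphi(t)^2\le\varphi(\lm)^2\max\{1,t/\lm\}$. Since
$f_\rho-J_Kf_\lm=\lm(L+\lm I)^{-1}f_\rho$, it follows that
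\begin{equation}\label{eq:bias}
\begin{split}
\|f_\rho-J_Kf_\lm\|_\rho^2+\lm\|f_\lm\|_K^2
&=\lm\|(L+\lm I)^{-1/2}f_\rho\|_\rho^2\\
&\le\sup_{0\le t\le\|T\|}\frac{\lm\varphi(t)^2}{t+\lm}
\le\varphi(\lm)^2 .
\end{split}
\end{equation}
The projection $P$ commutes with $\lm I+P\hat TP$. Hence $G=PG$ and
\begin{equation}\label{eq:galerkin}
P(\hat T+\lm I)G=P=G(\hat T+\lm I)P .
\end{equation}

\subsection{Probabilistic bounds}

The first lemma is a form of the lower matrix Chernoff bound, see
\cite{Tropp15}. For the use of such one-sided bounds in least squares
see \cite{Oliveira}. Our proof combines two familiar facts about
iterative methods. Independent random contractions shrink the mean
square norm, as in the randomized Kaczmarz method \cite{SV}, see also
\cite[\S7.1]{HNTW}. And a stochastic gradient iteration with resampled
indices has the full gradient iteration as its mean, see \cite{LR}. The
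link between them is that a repeated index, although it destroys
independence, cannot increase the norm.

\begin{lemma}\label{lem:lower}
Let $x_1,\dots,x_k$ be independent with distribution $\rho_X$, and put
$\gamma=1/(1+\N_\infty)$. With probability at least
$1-2\N e^{-\gamma k/4}$ we have
\begin{equation}\label{eq:lower}
\|h\|_\lm^2\le9\Bigl(\frac1k\sum_{i=1}^kh(x_i)^2+\lm\|h\|_K^2\Bigr)
\qquad\text{for all }h\in\HK .
\end{equation}
\end{lemma}

\begin{proof}
Let $A=\E[u_x\otimes u_x]=I-\lm T_\lm^{-1}$, so that $0\le A\le I$ and
$\trace A=\N$. Put
\[
D_i=u_{x_i}\otimes u_{x_i}+I-A,\qquad D=\frac1k\sum_{i=1}^kD_i,\qquad
C_i=I-\gamma D_i .
\]
The bracket in \eqref{eq:lower} is the quadratic form of $D$ at
$T_\lm^{1/2}h$, so \eqref{eq:lower} says that $D\ge I/9$. From
$0\le\gamma D_i\le I$ and $\E D_i=I$ we get
\[
0\le C_i\le I,\qquad \E C_i^2\le\E C_i=(1-\gamma)I .
\]

Draw $i_1,\dots,i_k$ uniformly from $\{1,\dots,k\}$, independently of
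each other and of the points, and let
\[
W_0=A^{1/2},\qquad W_t=C_{i_t}W_{t-1},\quad t=1,\dots,k .
\]
Fix the indices for the moment. If $i_t\notin\{i_1,\dots,i_{t-1}\}$,
then $C_{i_t}$ is independent of $W_{t-1}$. In this case the mean of
$\|W_t\|_\HS^2=\trace(W_{t-1}^*C_{i_t}^2W_{t-1})$ over the points is at
most $1-\gamma$ times that of $\|W_{t-1}\|_\HS^2$. If $i_t$ has
occurred before, we still have $\|W_t\|_\HS\le\|W_{t-1}\|_\HS$. Given
$i_1,\dots,i_{t-1}$, the first case has probability at least
$(k-t+1)/k$. Therefore
\[
\E\|W_k\|_\HS^2\le\N\prod_{t=1}^k\Bigl(1-\gamma\,\frac{k-t+1}k\Bigr)
\le\N e^{-\gamma k/2}.
\]
For fixed points, the mean of $W_k$ over the indices is
$(I-\gamma D)^kA^{1/2}$. Thus Jensen's inequality gives
\begin{equation}\label{eq:jensen}
\E\|(I-\gamma D)^kA^{1/2}\|_\HS^2\le\N e^{-\gamma k/2}.
\end{equation}

Suppose that $D\ge I/9$ fails. As $D-I$ is compact, $D$ has a unit
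eigenvector $g$ with eigenvalue $\mu<1/9$, and $D\ge I-A$ implies
$\|A^{1/2}g\|_K^2\ge8/9$. Testing the adjoint operator on $g$ and using
$1-\gamma/9\ge e^{-\gamma/8}$, we find
\[
\|(I-\gamma D)^kA^{1/2}\|_\HS^2
\ge(1-\gamma\mu)^{2k}\|A^{1/2}g\|_K^2\ge\tfrac89\,e^{-\gamma k/4}.
\]
By \eqref{eq:jensen} and Markov's inequality, this has probability at
most $\frac98\N e^{-\gamma k/4}$.
\end{proof}

For a function $w=w(x,y)$ with values in a separable Hilbert space let
\[
\Delta(w)=\frac1n\sum_{i=1}^nu_{x_i}\otimes w(x_i,y_i)
-\E[u_x\otimes w(x,y)] .
\]
If $w$ is real valued, we identify $u_x\otimes w$ with $wu_x\in\HK$.
The two cases needed for the theorem are
\[
\Delta(K_x)=T_\lm^{-1/2}(\hat T-T),\qquad
\Delta(y)=T_\lm^{-1/2}(S_x^*\mathbb Y-J_K^*f_\rho).
\]
The second lemma is an instance of the classical Bernstein inequality
for vectors. Both the inequality and the method of proof are due to
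Pinelis and Sakhanenko \cite{PS,Pinelis}. We include the argument to
keep the note self-contained.

\begin{lemma}\label{lem:vector}
Let $\E[e^{\|w\|/b}\mid x]\le2$ almost surely, for some $b>0$. With
probability at least $1-\delta$ we have
\[
\|\Delta(w)\|_\HS\le4b\log\frac6\delta
\left(\frac{\sqrt{\N_\infty}}n+\sqrt{\frac\N n}\right).
\]
\end{lemma}

\begin{proof}
On a Hilbert space, the Hessian of $a\mapsto\cosh\|a\|$ has the
eigenvalues $\cosh\|a\|$ and $\sinh\|a\|/\|a\|\le\cosh\|a\|$. Put
$\psi(t)=t^2e^t/2$. Taylor's formula and $\cosh(r+t)\le e^t\cosh r$,
$t\ge0$, show that every centered random vector $\zeta$ satisfies
\begin{equation}\label{eq:cosh}
\E\cosh\|a+\zeta\|\le\bigl(1+\E\psi(\|\zeta\|)\bigr)\cosh\|a\| .
\end{equation}
In the space of Hilbert--Schmidt operators take
$\zeta=\theta(\xi-\E\xi)$, where $\xi=u_x\otimes w$ and
$1/\theta=4b(\sqrt{\N_\infty}+\sqrt{n\N})$. Write
$2\theta\|\xi\|=\alpha s$ with $\alpha=2\theta b\|u_x\|_K$ and
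$s=\|w\|/b$. Then $\alpha\le1/2$ and $\E\alpha^2\le1/(4n)$. Since
$\psi$ is increasing and convex on $[0,\infty)$, and $s^2\le4e^{s/2}$,
\[
\E\psi(\|\zeta\|)\le\E\psi(\alpha s)\le2\,\E[\alpha^2e^s]
\le4\,\E\alpha^2\le1/n .
\]
Applying \eqref{eq:cosh} to the $n$ independent summands in turn, we
obtain $\E\cosh\|\theta n\Delta(w)\|\le(1+1/n)^n\le e$. By Markov's
inequality, $\|\theta n\Delta(w)\|$ exceeds $\log(6/\delta)$ with
probability at most $2e\delta/6\le\delta$.
\end{proof}

\subsection{Proof of Theorem~\ref{th:main}}\label{sec:proof-main}

We use each lemma twice, every time with failure probability at most
$\delta/4$. Let $c_0\ge48\kappa$, so that $\kappa/\lm\le n$ by
\eqref{eq:lm}. In view of \eqref{eq:N}, Lemma~\ref{lem:lower} has the
required failure probability as soon as
\begin{equation}\label{eq:k}
k\ge12\,\N_\infty\log\frac{8\kappa}{\lm\delta}.
\end{equation}

\emph{The full sample.} Condition \eqref{eq:k} holds for $k=n$, by
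\eqref{eq:N}, \eqref{eq:lm} and
$8\kappa/(\lm\delta)\le8n/\delta\le(n/\delta)^4$. For $f\in\HK$ and
$h=Gf$, we infer from \eqref{eq:lower} and \eqref{eq:galerkin} that
\[
\|h\|_\lm^2\le9\langle(\hat T+\lm I)h,h\rangle=9\langle f,h\rangle
\le9\|T_\lm^{-1/2}f\|_K\|h\|_\lm .
\]
Hence
\begin{equation}\label{eq:stable}
\|Gf\|_\lm\le9\|T_\lm^{-1/2}f\|_K\qquad\text{for all }f\in\HK .
\end{equation}

\emph{The subsample.} If $\lm\le1/2$, then both logarithms in
\eqref{eq:m} are at least $\log2$. So \eqref{eq:k} holds for $k=m$ once
$c_0$ is large enough in terms of $\kappa$. The function $(I-P)f$
vanishes at the inputs of $z^\nu$, and \eqref{eq:lower} yields
\begin{equation}\label{eq:proj}
\|(I-P)f\|_\lm\le c\sqrt\lm\,\|f\|_K\qquad\text{for all }f\in\HK,
\end{equation}
with $c=3$. If $\lm>1/2$, then \eqref{eq:proj} follows directly from
$\|T_\lm\|\le(2\kappa+1)\lm$.

\emph{The two averages.} Lemma~\ref{lem:vector} applies to $w=K_x$ with
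$b=2\sqrt\kappa$. For $b\ge4(M+\sigma)$, Assumption~\ref{ass:noise} and
the exponential series give
$\E[e^{|\varepsilon|/b}\mid x]\le1+\frac14+\frac1{24}$. For bounded
$f_\rho$ the lemma therefore applies to $w=y$ with
$b=4(M+\sigma+\|f_\rho\|_\infty)$. Since $\N_\infty\le n\le2n\N$, we
get
\begin{equation}\label{eq:averages}
\|\Delta(K_x)\|_\HS\le c\log\frac1\delta\sqrt{\frac\N n},\qquad
\|\Delta(y)\|_K\le c\log\frac1\delta\sqrt{\frac\N n},
\end{equation}
where only the second bound uses that $f_\rho$ is bounded.

\emph{Conclusion.} With probability at least $1-\delta$ the bounds
\eqref{eq:stable}--\eqref{eq:averages} hold together. By
\eqref{eq:stable} the sample error is at most $9\|\Delta(y)\|_K$, which
proves \eqref{eq:sample}. Next, $J_K^*f_\rho=T_\lm f_\lm$ and
\eqref{eq:galerkin} give
\begin{equation}\label{eq:identity}
GJ_K^*f_\rho-f_\lm=(GT_\lm-I)(I-P)f_\lm+G(T-\hat T)Pf_\lm .
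\end{equation}
Using \eqref{eq:stable}, and then \eqref{eq:proj} and the first bound
in \eqref{eq:averages}, we obtain
\begin{align*}
\|GJ_K^*f_\rho-f_\lm\|_\lm
&\le10\|(I-P)f_\lm\|_\lm+9\|\Delta(K_x)\|_\HS\|f_\lm\|_K\\
&\le c\log\frac1\delta\left(1+\sqrt{\frac\N{\lm n}}\right)
\sqrt\lm\,\|f_\lm\|_K .
\end{align*}
By \eqref{eq:bias}, both $\sqrt\lm\,\|f_\lm\|_K$ and
$\|f_\rho-J_Kf_\lm\|_\rho$ are at most $\varphi(\lm)$, and
\eqref{eq:approx} follows. Finally, Assumption~\ref{ass:source} gives
$\sqrt\lm\le\varphi(\lm)\sqrt{\|T\|}/\varphi(\|T\|)$, so adding
\eqref{eq:approx} and \eqref{eq:sample} proves \eqref{eq:total}. \qed

\begin{remark}
Condition \eqref{eq:m} served only to verify \eqref{eq:k} for $k=m$.
The theorem thus also holds under the latter condition, in which the
logarithms of $1/\lm$ and $1/\delta$ are added instead of multiplied.
\end{remark}

\subsection{Proof of Proposition~\ref{prop:unbounded}}

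(a) In Section~\ref{sec:proof-main} only the bound for $\Delta(y)$ has
to be replaced. With $r=f_\rho-J_Kf_\lm$ we have
$y=f_\lm(x)+\varepsilon+r(x)$, and so
\[
\Delta(y)=\Delta(K_x)f_\lm+\Delta(\varepsilon)+\Delta(r).
\]
The first term was estimated above. Lemma~\ref{lem:vector} applies to
the second, and Markov's inequality to the third, because
$\E\|\Delta(r)\|_K^2\le\N_\infty\|r\|_\rho^2/n\le\varphi(\lm)^2$.
Allowing failure probability $\delta/8$ for each of these two terms, we
arrive at
\[
\|\Delta(y)\|_K\le c\log\frac1\delta\sqrt{\frac\N n}
\left(\frac{\varphi(\lm)}{\sqrt\lm}+1\right)
+\varphi(\lm)\sqrt{\frac8\delta}.
\]
The claim follows, since $\sqrt\lm\le c\,\varphi(\lm)$ and
$\log(1/\delta)\le\delta^{-1/2}$.

(b) Let $X=\{1,2,\dots\}$, $\rho_X(\{l\})=2^{-l}$ and
$K(l,l')=1+\mathbf 1_{l=l'}$. Then $\HK$ consists of the functions
$l\mapsto\alpha+\beta_l$ with $\alpha\in\mathbb R$ and
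$\beta\in\ell_2$, the squared norm being $\alpha^2+\sum_l\beta_l^2$.
We have $\kappa=2$ and $\|T\|\ge1$. Take noise-free data with
\[
f_\rho(l)=a\,2^{l/8},\qquad a=2^{1/8}-1 .
\]
The indicator $e_l$ of the point $l$ has $\|e_l\|_K=1$. By the polar
decomposition, $J_Ke_l=L^{1/2}w_l$ with $\|w_l\|_\rho\le1$, and
$\|L^{1/4}w_l\|_\rho^2=\langle w_l,J_Ke_l\rangle_\rho\le2^{-l/2}$.
Hence $v=a\sum_l2^{l/8}L^{1/4}w_l$ satisfies $\|v\|_\rho\le1$ and
$f_\rho=L^{1/4}v$.

Let $\lm=1/2$, $m=n=j^2$ and $\delta=2^{-j-2}$. For any $c_0$,
conditions \eqref{eq:m} and \eqref{eq:lm} hold for large integers $j$,
and the right-hand sides in Theorem~\ref{th:main} are $O(j)$. As $m=n$,
the estimator minimizes the penalized empirical risk over all of $\HK$.
Let $p_l$ be the relative frequency of $l$ among the inputs, and
$q_l=p_l/(p_l+\lm)$. The normal equations read
$\beta_l=q_l(f_\rho(l)-\alpha)$ and $\alpha=\sum_l\beta_l$. We have
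$\frac23p_l\le q_l\le\min\{2p_l,\frac23\}$. On the event $x_1=j$, which
has probability $4\delta$, it follows that
\[
\alpha=\frac{\sum_lq_lf_\rho(l)}{1+\sum_lq_l}\ge\frac{2f_\rho(j)}{9n},
\qquad
f^\lm_{z,z^\nu}(1)\ge(1-q_1)\alpha\ge\frac{2a}{27}\,\frac{2^{j/8}}{j^2}.
\]
Since $\rho_X(\{1\})=1/2$, the total error on this event is
exponentially large in $j$, and \eqref{eq:total} fails. By
\eqref{eq:approx} and the triangle inequality, the sample error is
exponentially large with probability at least $3\delta$, so
\eqref{eq:sample} fails as well. \qed

\begin{thebibliography}{99}

\bibitem{HNTW} D.~Huang, J.~Niles-Weed, J.~A. Tropp, and R.~Ward,
\emph{Matrix concentration for products}, Found. Comput. Math.
\textbf{22} (2022); arXiv:2003.05437.

\bibitem{LC} J.~Lin and V.~Cevher, \emph{Optimal rates of
sketched-regularized algorithms for least-squares regression over
Hilbert spaces}, Proc. 35th Int. Conf. on Machine Learning, 2018;
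arXiv:1803.04371.

\bibitem{LR} J.~Lin and L.~Rosasco, \emph{Optimal rates for multi-pass
stochastic gradient methods}, J. Mach. Learn. Res. \textbf{18} (2017).

\bibitem{LMP} S.~Lu, P.~Math\'e, and S.~Pereverzyev Jr.,
\emph{Analysis of regularized Nystr\"om subsampling for regression
functions of low smoothness}, arXiv:1806.00826, 2018.

\bibitem{MR} J.~Mourtada and L.~Rosasco, \emph{An elementary analysis
of ridge regression with random design}, arXiv:2203.08564, 2022.

\bibitem{MSS} H.~Myleiko, S.~Solodky, and V.~Semenov, \emph{Convergence
analysis of Nystr\"om subsampling in covariate shift adaptation for
misspecified case}, arXiv:2606.22259, 2026.

\bibitem{Oliveira} R.~I. Oliveira, \emph{The lower tail of random
quadratic forms with applications to ordinary least squares}, Probab.
Theory Related Fields \textbf{166} (2016), 1175--1194.

\bibitem{Pinelis} I.~Pinelis, \emph{Optimum bounds for the
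distributions of martingales in Banach spaces}, Ann. Probab.
\textbf{22} (1994), 1679--1706.

\bibitem{PS} I.~F. Pinelis and A.~I. Sakhanenko, \emph{Remarks on
inequalities for large deviation probabilities}, Theory Probab. Appl.
\textbf{30} (1986), 143--148.

\bibitem{RCR} A.~Rudi, R.~Camoriano, and L.~Rosasco, \emph{Less is
more: Nystr\"om computational regularization}, Advances in Neural
Information Processing Systems 28, 2015.

\bibitem{SZ} S.~Smale and D.-X. Zhou, \emph{Learning theory estimates
via integral operators and their approximations}, Constr. Approx.
\textbf{26} (2007), 153--172.

\bibitem{SS} A.~J. Smola and B.~Sch\"olkopf, \emph{Sparse greedy matrix
approximation for machine learning}, Proc. 17th Int. Conf. on Machine
Learning, 2000.

\bibitem{SV} T.~Strohmer and R.~Vershynin, \emph{A randomized Kaczmarz
algorithm with exponential convergence}, J. Fourier Anal. Appl.
\textbf{15} (2009), 262--278.

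\bibitem{Tropp15} J.~A. Tropp, \emph{An introduction to matrix
concentration inequalities}, Found. Trends Mach. Learn. \textbf{8}
(2015), 1--230.

\bibitem{Tropp16} J.~A. Tropp, \emph{The expected norm of a sum of
independent random matrices: an elementary approach}, High Dimensional
Probability VII, Birkh\"auser, 2016.

\bibitem{WW} C.~Wang and Y.~Wang, \emph{Random projections for spectral
algorithms: optimal rates in Sobolev norms}, arXiv:2610.30948, 2026.

\bibitem{WS} C.~K.~I. Williams and M.~Seeger, \emph{Using the Nystr\"om
method to speed up kernel machines}, Advances in Neural Information
Processing Systems 13, 2001.

\end{thebibliography}

\end{document}
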